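# Non-Convergence of Greedy Boosting and a Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds a predictor one base function at a time and sets each coefficient by a line search. For the squared loss, the risk converges to its infimum over the span of any base class. For most other losses, convergence is known only when the steps or the class are restricted. We show that some restriction is necessary. Stagewise boosting can stall forever, at any fixed learning rate, for the loss $|z|^p$ with any $p\in(1,\infty)$ other than $2$, and for the log-cosh, pseudo-Huber and exponential losses. This happens even when the optimal predictor is a combination of two base functions. In particular, the X-greedy algorithm converges for all dictionaries in an infinite-dimensional $L^p$ space only when $p=2$. For losses with second derivative $\log^\nu(e+|z|)$, we prove that convergence is guaranteed exactly when $|\nu|\le2$. We also show that gradient boosting can stall for the Huber loss, and we disprove Temlyakov's conjecture on the dual greedy algorithm. The counterexamples force the algorithm to follow a fluid path of almost constant risk.

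## 1 Introduction

Boosting is commonly understood as greedy minimization of a convex risk over the span of a base class (see [6], [5], [12]). It has two standard forms. *Stagewise boosting* picks the base function that reduces the risk most. *Gradient boosting* picks the one best aligned with the gradient. Both then take a fixed fraction of the line-search step. We ask whether these procedures drive the risk to its infimum.

Jones [8] proved that they do for the squared loss with full steps, where the two forms coincide. Bickel, Ritov and Zakai [1] obtained convergence under two-sided curvature conditions. For AdaBoost with binary base functions, convergence [2] and a dimension-free rate [13] are known. For general smooth convex losses, Zhang and Yu [19] proved convergence after restricting the step sizes.

The unrestricted question is also a long-standing one in approximation theory. When the risk is a Banach norm, the two forms are called the *X-greedy* and the *dual greedy* algorithm. Temlyakov [17, 18] asked in which spaces they converge. He conjectured that the dual greedy algorithm converges whenever the modulus of smoothness has power type. Ganichev and Kalton [7] proved its convergence in $L^p$, $1<p<\infty$. The X-greedy algorithm converges weakly in $\ell^p$ [4], and it diverges in a specially constructed smooth space [10]. To our knowledge, its norm convergence in $L^p$ and $\ell^p$ was unresolved for every $p\ne2$, and the conjecture was open.

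**Contributions - Stagewise boosting:** We show that stagewise boosting can fail once the curvature of the loss grows or decays like a power of the logarithm greater than two (Theorem 3.1). This settles the X-greedy problem in $L^p$ and $\ell^p$ (Corollary 3.1). The power two is the exact threshold (Theorem 3.2).

**Contributions - Gradient boosting:** We show that gradient boosting can fail for the Huber loss. The same example gives an equivalent norm on Hilbert space, smooth of power type 2, in which the dual greedy algorithm diverges (Theorem 3.3).

**Fluid model:** We first construct a continuous path of residuals that passes the risk from one orthogonal direction to the next and loses almost none of it. Its increments become the base functions. A greedy algorithm would normally leave this path by reusing an old increment. However, the stagewise rule weighs the slope of a direction against the curvature of the risk *at the current residual*. We attach to each increment a small oscillation on a set of tiny measure, called a gate. The loss is flat on the gate when the increment is due. It is sharply curved there whenever the increment would otherwise be chosen out of turn.

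**Other related literature:** A *weak* greedy algorithm in Hilbert space may pick any direction within a factor $t_n$ of the best. For monotone $t_n$, it always converges if $\sum t_n/n=\infty$ [16] and can diverge otherwise [11]. See [14] for general sequences. Our fluid path is in the spirit of the counterexample in [11]. The new element is that the gates make such a path the unique *exactly* greedy run. Our convergence proof adapts the arguments of [8, 16]. Prescribing the residuals first, and placing the target in the span of two nearly parallel base functions, are devices from lower bounds for matching pursuit (see [9] and its references). For finite base classes, convergence results are in [3].

**Roadmap:** Section 2 describes the problem and Section 3 states the results. Section 4 constructs the fluid path, and Section 5 turns it into a run of the algorithm. The remaining proofs are in the appendix.

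**Key limitations:** Our base classes are adversarial and real-valued, and the constants are very large. The results say nothing about a particular class such as decision trees. The threshold is sharp on the scale of logarithmic powers, but we do not classify all convex losses.

## 2 Problem description

**Boosting set-up:** Let $(\Omega,P)$ be a probability space and write $\langle u,v\rangle=\int uv\,dP$. A *loss* is an even, convex, continuously differentiable function $\psi:\mathbb R\to[0,\infty)$ that vanishes only at $0$. For a target $f$, a predictor $F$ has residual $r=f-F$ and risk $R(r)=\int\psi(r)\,dP$.

**Algorithms:** Fix a base class $\mathcal H$ of nonzero functions and a learning rate $s\in(0,1]$. Start from $r_0=f$. In round $n$, choose $h_n\in\mathcal H$ with the largest *score* at $r_{n-1}$, let $\lambda_n$ minimize $R(r_{n-1}-\lambda h_n)$, and set
$$r_n=r_{n-1}-s\lambda_nh_n .$$
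Stagewise boosting scores $h$ by its *gain* $G(r,h)=R(r)-\inf_\lambda R(r-\lambda h)$. Gradient boosting scores it by $|\langle\psi'(r),h\rangle|/\|h\|_2$, which amounts to a least-squares fit to the gradient. Rescaling $P$ or the base functions affects neither algorithm.

Let $D(z,u)=\psi(z+u)-\psi(z)-\psi'(z)u\ge0$. Then
$$G(r,h)=\sup_\lambda\Big\{\lambda\langle\psi'(r),h\rangle-\int D(r,-\lambda h)\,dP\Big\}.\tag{1}$$
The expression in braces is concave in $\lambda$ and vanishes at $0$. So if it is negative at $\pm\Lambda$, the supremum can be restricted to $[-\Lambda,\Lambda]$. Also, $G(r,h)=0$ when $\langle\psi'(r),h\rangle=0$.

**Curvature assumption:** A loss satisfies **(V)** if the following hold.

1. $\psi'$ is locally Hölder continuous, with some exponent $\alpha\in(0,1]$.
2. On $[1/2,\infty)$, $\psi''$ exists, is positive and monotone, and $\log\psi''$ is Lipschitz.
3. For some $\beta>2$ and all large $z$, we have $|\log(\psi''(z)/\psi''(1))|\ge\beta\log\log z$.

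Examples are $|z|^p$ for $p\in(1,\infty)\setminus\{2\}$, $\log\cosh z$, $\sqrt{1+z^2}-1$ and $\cosh z-1$.

**Banach space versions:** A *dictionary* is a set of unit vectors with dense span. The X-greedy algorithm is stagewise boosting with $s=1$ and the norm as risk. The dual greedy algorithm instead scores $h$ by $|r^*(h)|$, where $r^*$ is the norming functional of the residual. A norm is *smooth of power type 2* if $\|x+y\|+\|x-y\|\le2+C\|y\|^2$ whenever $\|x\|=1$.

## 3 Main results

**Theorem 3.1 (Stagewise boosting can stall).** *Let $\psi$ satisfy (V), and let $s\in(0,1]$ and $\delta>0$. On $[0,1]$ with Lebesgue measure there are a countable class $\mathcal H$ of step functions with values in $[-1,1]$ and a target $f\neq0$ such that:*

1. *$f$ is a linear combination of two members of $\mathcal H$, and the span of $\mathcal H$ is dense in $L^p$ for all $1\le p<\infty$;*
2. *stagewise boosting has a unique run, and $R(r_n)\ge(1-\delta)R(f)$ for all $n$.*

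**Corollary 3.1.** *Let $1<p<\infty$. In any infinite-dimensional real $L^p$ space, including $\ell^p$, every run of the X-greedy algorithm over every dictionary converges to its target if and only if $p=2$.*

**Theorem 3.2 (The threshold is sharp).** *Let $\psi$ be a $C^2$ loss with $\psi''(z)\asymp\log^\nu(e+|z|)$, where $|\nu|\le2$. Suppose that $f$ and all $h\in\mathcal H$ have finite risk. Then, for every $s\in(0,1]$, every run of stagewise boosting satisfies*
$$R(r_n)\to\inf_{F\in\operatorname{span}\mathcal H}R(f-F).$$

If $\psi''(z)=\log^\nu(e+|z|)$ with $|\nu|>2$, then (V) holds. The two theorems therefore decide every $\nu$.

**Theorem 3.3 (Gradient boosting can stall).**

*(a) The conclusion of Theorem 3.1 holds for gradient boosting with the Huber loss, which equals $z^2/2$ for $|z|\le1$ and $|z|-1/2$ otherwise.*

*(b) There are an equivalent norm on $L^2[0,1]$ that is smooth of power type 2, a dictionary and a target, for which the dual greedy algorithm has a unique run and its residuals do not tend to zero in norm.*

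**Remark 3.1 (Classification).** Take $f$ from Theorem 3.1 with $\psi=\cosh-1$. Let the covariate have density proportional to $\cosh f$, and let the label $\mathsf Y\in\{\pm1\}$ equal $1$ with probability $e^f/(2\cosh f)$. Then $\mathbb E\,e^{-\mathsf YF}$ is proportional to $1+R(f-F)$. So confidence-rated AdaBoost [15], with the base function and its coefficient chosen to minimize the loss, can stall. With fair-coin labels, $\mathbb E\log(1+e^{-2\mathsf YF})=\log2+\int\log\cosh F$. The logistic loss therefore fails too, if boosting starts from the score $-f$ given by the theorem for $\psi=\log\cosh$.

**Remark 3.2 (No dimension-free rate).** Keep only the first $n$ selected base functions and the two that span $f$. This gives a finite weighted sample and a finite class on which the first $n$ rounds are unchanged. The coefficients of $f$ do not depend on $n$. Hence, in contrast to [13], no vanishing error bound can depend only on the number of rounds and the $\ell_1$-norm of the target's coefficients.

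## 4 Fluid dynamics

**The space:** We use Lebesgue measure on countably many disjoint intervals, called *regions*, of finite total length. At the end we rescale their union to $[0,1]$. Three regions $\Omega_0,A_0,A_1$ have length one. All residuals will vanish on $\Omega_0$.

Let $\varphi_i$ be the $i$-th Rademacher function of $A_{i\bmod2}$, extended by zero. The $\varphi_i$ are orthonormal and take values in $\{0,\pm1\}$. Consecutive ones have disjoint supports.

**Description of the path:** Fix $\omega\in(1,\beta/2)$ and let $\varepsilon(t)=t^{-\omega}$. For $t\ge1$ put
$$X(t)=\sum_ix_i(t)\varphi_i,\qquad x_i(t)=\rho(t)\,(1-|t-i|)_+ ,$$
where $\rho(t)>0$ is determined by
$$R(X(t))=\sum_i\psi(x_i(t))=1+\int_t^\infty\varepsilon(u)\,du .\tag{2}$$
For non-integer $u$, let $M(t,u)=-\langle\psi'(X(t)),X'(u)\rangle$. This is the rate at which the direction used at time $u$ would reduce the risk at time $t$.

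**Proposition 4.1.** *The functions $x_i$ are uniformly bounded and uniformly Lipschitz. Moreover,*
$$|M(t,u)|\le C,\qquad|M(t,u)-\varepsilon(u)|\le C|t-u|^\alpha,\qquad M(t,u)=0\ \text{ if }|t-u|\ge2 .$$

*Proof.* At time $t$, at most two of the numbers $(1-|t-i|)_+$ are nonzero, and one is at least $1/2$. So the sum in (2) increases strictly in $\rho$ and lies between $\psi(\rho/2)$ and $2\psi(\rho)$. Hence $\rho(t)$ is unique and bounded away from $0$ and $\infty$.

The derivative of the sum in $\rho$ is at least $\psi'(\rho/2)/2$. Its derivative in $t$ is bounded between integers. By the implicit function theorem, $\rho$ is Lipschitz, and it is $C^1$ between integers.

Since $\psi'$ is odd, $\psi'(X(t))=\sum_i\psi'(x_i(t))\varphi_i$. Therefore $M(t,u)=-\sum_i\psi'(x_i(t))x_i'(u)$, which gives the first and third claims. Differentiating (2) gives $M(u,u)=\varepsilon(u)$. The second claim now follows from the Hölder continuity of $\psi'$. ∎

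## 5 Forcing the algorithm to follow the fluid path

**Notation:** We number the residuals from a large integer $N$, so the target is $f=r_N$. A term $o(1)$ tends to zero as $N\to\infty$, uniformly over all indices at least $N$. Constants $c,C$ depend only on $\psi,s,\beta,\omega$. Put
$$t_n=\tfrac1{10}\log n,\quad\Delta_n=t_n-t_{n-1},\quad e_n=\varepsilon(t_n)\Delta_n,\quad j(n)=\lfloor n^{1/10}\rfloor,\quad\tau_j=\log j .$$
Thus $\tau_{j(n)}\le t_n<\tau_{j(n)+1}$ and $\Delta_n\asymp j(n)^{-10}$.

**Gates:** For each sufficiently large $j$, add a region $\Gamma_j$ of length $j^{-8}$. By (V) and continuity, there is $z_j\in[1,j]$ with $|\log(\psi''(z_j)/\psi''(1))|=\beta\log\tau_j$. Label the two points $1,z_j$ as $a_j,b_j$ so that
$$\psi''(b_j)=\tau_j^\beta H_j,\qquad H_j:=\psi''(a_j).$$
The level of gate $j$ is the continuous function
$$y_j(t)=\begin{cases}a_j&\text{for }t\in[\tau_{j-1},\tau_{j+2}]\quad\text{(open)},\\ b_j&\text{for }t\in[\tau_j-3,\tau_{j-2}]\cup[\tau_{j+3},\tau_j+3]\quad\text{(closed)},\\ 0&\text{for }|t-\tau_j|\ge4,\end{cases}$$
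interpolated linearly in the four gaps. Let $Y(t)=\sum_jy_j(t)\mathbf 1_{\Gamma_j}$.

**Residuals and base functions:** Let $\zeta_n$ be the $n$-th Rademacher function of $\Gamma_{j(n)}$, extended by zero. For amplitudes $\sigma_n>0$ to be chosen, define
$$w_n=\sigma_n\zeta_n,\qquad r_n=X(t_n)+Y(t_n)+w_n,\qquad d_n=r_{n-1}-r_n .$$
We measure $w_n$ by $v_n=j^{-8}H_j\sigma_n^2$, where $j=j(n)$. Set $\gamma=s/(2-s)$.

**Lemma 5.1 (The intended step).** *The amplitudes can be chosen so that $v_n=(\gamma+o(1))e_n$ and, for all $n>N$, the unique minimizer of $R(r_{n-1}-\lambda d_n)$ is $\lambda=1/s$. Moreover,*
$$G(r_{n-1},d_n)=\Big(\frac1{s(2-s)}+o(1)\Big)e_n .$$

**Lemma 5.2 (All other steps).** *With these amplitudes, for $n\ge N$, $m>N$ and $m\ne n+1$,*
$$G(r_n,d_m)\le\Big(\frac{2-s}{4s}+o(1)\Big)e_n .$$

Let $\mathcal V$ consist of $f$ and the indicators of the dyadic subintervals of all regions other than $\Omega_0$.

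**Lemma 5.3 (Completing the class).** *Suppose that $(r_n)$ is the unique run of either algorithm over some countable class, with a positive winning score in each round. Suppose that all $r_n$ vanish on $\Omega_0$, and that each $v\in\mathcal V$ is orthogonal to $\psi'(r_n)$ for all large $n$. Then countably many step functions can be added so that part 1 of Theorem 3.1 holds and $(r_n)$ is still the unique run.*

**Proof of Theorem 3.1:** We have $\frac{2-s}{4s}<\frac1{s(2-s)}$. For large $N$, Lemmas 5.1 and 5.2 therefore show that $d_{n+1}$ is the unique best member of $\{d_m:m>N\}$ at $r_n$. The algorithm moves to $r_n-s\cdot\frac1s\,d_{n+1}=r_{n+1}$.

Each $v\in\mathcal V$ meets finitely many gates and is orthogonal to all but finitely many $\varphi_i$. So Lemma 5.3 applies. We then rescale each base function into $[-1,1]$.

By (2), $R(r_n)\ge1$ for all $n$. Only gates with $j\ge e^{-4}j(N)$ contribute to $R(r_N)$. Each contributes at most $j^{-8}\psi(z_j+1)\le Cj^{-5}$, by (A1) in the appendix. Hence $R(f)=1+o(1)$, and it remains to take $N$ large. ∎

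## 6 Conclusion

Convexity, smoothness and a small learning rate do not guarantee that boosting converges. Stagewise boosting compares directions through the local curvature of the loss, and this comparison can be manipulated once the curvature varies like a power of the logarithm greater than two. Gradient boosting can be defeated through its line search. It remains to determine which natural base classes rule out these mechanisms.

## References

1. P. J. Bickel, Y. Ritov and A. Zakai. Some theory for generalized boosting algorithms. *JMLR* 7, 2006.
2. L. Breiman. Population theory for boosting ensembles. *Ann. Statist.* 32, 2004.
3. M. Collins, R. E. Schapire and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48, 2002.
4. S. J. Dilworth, D. Kutzarova, K. L. Shuman, V. N. Temlyakov and P. Wojtaszczyk. Weak convergence of greedy algorithms in Banach spaces. *J. Fourier Anal. Appl.* 14, 2008.
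5. J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 2001.
6. J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Ann. Statist.* 28, 2000.
7. M. Ganichev and N. J. Kalton. Convergence of the weak dual greedy algorithm in $L_p$-spaces. *J. Approx. Theory* 124, 2003.
8. L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15, 1987.
9. J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.
10. E. D. Livshits. Convergence of greedy algorithms in Banach spaces. *Math. Notes* 73, 2003.
11. E. D. Livshitz and V. N. Temlyakov. On the convergence of weak greedy algorithms. *Proc. Steklov Inst. Math.* 232, 2001.
12. L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. *NIPS* 12, 2000.
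13. I. Mukherjee, C. Rudin and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR* 14, 2013.
14. M. Novikov. A closed-form convergence criterion for the weak greedy algorithm. arXiv:2606.14467.
15. R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning* 37, 1999.
16. V. N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.* 12, 2000.
17. V. N. Temlyakov. Nonlinear methods of approximation. *Found. Comput. Math.* 3, 2003.
18. V. N. Temlyakov. *Greedy Approximation*. Cambridge University Press, 2011.
19. T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Ann. Statist.* 33, 2005.

# Appendix

Appendix A proves the lemmas of Section 5. Appendices B, C and D prove Corollary 3.1, Theorem 3.2 and Theorem 3.3. Symbols introduced in an appendix are local to it.

## A Proofs from Section 5

We use five consequences of the construction.

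**(A1)** By (V), $c\tau_j^{-\beta}\le H_j\le C$, and $\psi''\ge H_j$ between $a_j$ and $b_j$. On $[1,z_j+1]$ we have $\psi''\le C\tau_j^\beta$, so $\psi'(z_j+1)\le Cj^2$. Also $0\le y_j\le z_j\le j$ and $|y_j'|\le Cj^2$.

**(A2)** If $v_n\le2e_n$ and $j=j(n)$, then $\sigma_n^2\le Cj^{-2}\tau_j^\beta=o(1)$. Perturbing an argument $z\ge1$ by $o(1)$ multiplies $\psi''(z)$ by $1+o(1)$.

**(A3)** Gates $j(m-1)$ and $j(m)$ are open throughout $[t_{m-1},t_m]$. On these gates $d_m=w_{m-1}-w_m$, which has mean zero on each.

**(A4)** Only gates with $|\tau_j-t_m|\le5$ move during $[t_{m-1},t_m]$. So if $|u|\le z_j+1$ on every $\Gamma_j$, then by (A1),
$$\int|\psi'(u)|\,|Y(t_{m-1})-Y(t_m)|\le C\Delta_m\sum_{|\tau_j-t_m|\le5}j^{-4}\le Cj(m)^{-3}\Delta_m=o(e_m).$$

**(A5)** If $|t_n-t_m|\le9$, then $e_m\asymp e_n$. If $|j(n)-j(m)|\le2$, then $|t_n-t_m|\le C/j(m)$ and $e_m=(1+o(1))e_n$.

**Proof of Lemma 5.1:** We claim that, uniformly over $v_{n-1}\in[0,2e_{n-1}]$, $v_n\in[0,2e_n]$ and $\lambda\in[0,1/s]$,
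$$\langle\psi'(r_{n-1}-\lambda d_n),d_n\rangle=e_n+(1-\lambda)v_{n-1}-\lambda v_n+o(e_n).\tag{3}$$

For $\lambda=0$, the set $A_0\cup A_1$ contributes $\int_{t_{n-1}}^{t_n}M(t_{n-1},u)\,du=e_n+o(e_n)$, by Proposition 4.1. Since $|d_n|\le C\Delta_n$ there, other values of $\lambda$ change this by $O(\Delta_n^{1+\alpha})=o(e_n)$. Gates other than $j(n-1)$ and $j(n)$ contribute $o(e_n)$, by (A4).

On each remaining gate, the argument of $\psi'$ is $a_j+u$ with $u=(1-\lambda)w_{n-1}+\lambda w_n$. By (A2), $\psi'(a_j+u)=\psi'(a_j)+(1+o(1))H_ju$. By (A3) and the orthogonality of $w_{n-1}$ and $w_n$, these gates contribute $(1-\lambda)v_{n-1}-\lambda v_n+o(e_n)$. This proves (3).

Write $v_n=(\gamma+\xi_n)e_n$ and set $\xi_N=0$. At $\lambda=1/s$, the quantity (3) multiplied by $s/e_n$ equals $-\xi_n-(1-s)\xi_{n-1}$, up to an error bounded by some $\eta=o(1)$. Suppose that $|\xi_{n-1}|\le\eta/s$. Then this quantity is nonpositive at $\xi_n=\eta/s$ and nonnegative at $\xi_n=-\eta/s$. By continuity it vanishes at some $\xi_n$ in between. This defines the amplitudes inductively, with $v_n=(\gamma+o(1))e_n$.

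The convex function $\lambda\mapsto R(r_{n-1}-\lambda d_n)$ is now stationary at $1/s$. It is strictly convex near that point, because $\psi''>0$ near $a_{j(n)}$. So the minimizer is unique. Integrating (3) gives
$$\frac{G(r_{n-1},d_n)}{e_n}=\int_0^{1/s}(1+\gamma-2\gamma\lambda)\,d\lambda+o(1)=\frac1{s(2-s)}+o(1).\qquad∎$$

**Proof of Lemma 5.2:** Put $j=j(m)$, $S=\langle\psi'(r_n),d_m\rangle$ and $B(\lambda)=\int D(r_n,-\lambda d_m)$. By (1), we must bound $\sup_\lambda\{\lambda S-B(\lambda)\}$. Since $D\ge0$, integrating over any subset gives a lower bound on $B$.

On each gate, $\psi'(r_n)$ is a constant plus a multiple of $\zeta_n$. Hence $\langle\psi'(r_n),w_l\rangle=0$ for $l\ne n$, while $\langle\psi'(r_n),w_n\rangle=(1+o(1))v_n$. Using $m\ne n+1$ and (A4), we get
$$S=\int_{t_{m-1}}^{t_m}M(t_n,u)\,du-\mathbf 1_{\{m=n\}}(1+o(1))v_n+O(j^{-3}\Delta_m).\tag{4}$$

*Case I: $|j(n)-j|\le2$.* By (A5) and Proposition 4.1, the integral in (4) is $(1+o(1))e_n$. As $0<\gamma\le1$, we get $|S|\le(1+o(1))e_n$.

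At time $t_n$, gates $j(m-1)$ and $j(m)$ lie between their open and closed levels. So for $|\lambda|\le2/\gamma$, facts (A1)–(A3) give
$$B(\lambda)\ge(1-o(1))\tfrac12\lambda^2(v_{m-1}+v_m)=(1-o(1))\gamma e_n\lambda^2 .$$
Thus $\lambda S-B(\lambda)$ is negative at $\pm2/\gamma$. Its supremum is at most $(1+o(1))e_n/(4\gamma)$, which is the stated bound.

*Case II: $|j(n)-j|\ge3$ and $|t_n-t_m|\le5/2$.* Gate $j$ is closed at time $t_n$, and $r_n=b_j$ on it. By (A2) and (A3), for $|\lambda|\le1$,
$$B(\lambda)\ge(1-o(1))\tfrac12\lambda^2\tau_j^\beta v_m\ge c\tau_j^\beta e_m\lambda^2 .$$
By (4), $|S|\le C\Delta_m\le C\tau_j^\omega e_m$. So $\lambda S-B(\lambda)$ is negative at $\pm1$, and its supremum is at most $C\tau_j^{2\omega-\beta}e_m$. This is $o(e_n)$ because $2\omega<\beta$.

*Case III: $5/2<|t_n-t_m|<9$.* The integral in (4) vanishes, so $|S|\le Cj^{-3}\Delta_m$. Put $\Lambda=2j/\sigma_m$. Since $\sigma_m^2\ge cj^{-2}\tau_j^{-\omega}$,
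$$\Lambda|S|\le Cj^{-1}\tau_j^{3\omega/2}e_m=o(e_m).$$
On $\Gamma_j$, the residual $r_n$ is a constant in $[0,j]$ and $d_m$ has mean zero. Evenness and convexity give $\frac12(\psi(x+u)+\psi(x-u))\ge\psi(u)$ for all $x,u$. Averaging over the sign $\zeta_m$ therefore yields
$$B(\pm\Lambda)\ge j^{-8}\big(\psi(2j)-\psi(j)\big)\ge j^{-8}\psi(1)>\Lambda|S| .$$
So the supremum is over $|\lambda|\le\Lambda$, and it is at most $\Lambda|S|=o(e_n)$.

*Case IV: $|t_n-t_m|\ge9$.* The integral in (4) vanishes, and no gate meets the supports of both $r_n$ and $d_m$. So $S=0$ and the gain is zero. ∎

**Proof of Lemma 5.3:** Add the indicators of all dyadic subintervals of $\Omega_0$, including $\mathbf 1_{\Omega_0}$. Their scores are always zero.

For each $v\in\mathcal V$, add $\mathbf 1_{\Omega_0}+\eta_vv$ with some $\eta_v>0$. Let $S_n=\eta_v|\langle\psi'(r_n),v\rangle|$. The gradient score of this function is at most $S_n$, since its $L^2$ norm is at least one. By (1), its gain is at most $\sup_\lambda\{|\lambda|S_n-\psi(\lambda)\}$, which is at most $S_n$ when $S_n\le\psi(1)$.

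Only finitely many $S_n$ are nonzero. A small enough $\eta_v$ therefore keeps the score below the winning score in every round. Each $v\in\mathcal V$ is now a combination of two base functions, and the span contains the indicator of every dyadic subinterval of every region. ∎

## B Proof of Corollary 3.1

For $p=2$ this is the theorem of Jones [8]: in a Hilbert space, the residuals of the greedy algorithm over any dictionary tend to zero in norm.

Let $p\ne2$ and $\psi(z)=|z|^p$. Stagewise boosting with $s=1$ is then the X-greedy algorithm. Repeat the construction with $\varphi_i$ equal to the indicators of disjoint unit intervals. These have all the properties listed in Section 4, and no estimate used the finiteness of the total length.

Each gate carries finitely many $\zeta_n$. So all $r_n$ are finite combinations of the indicators of the cells of one countable partition, in which $\Omega_0$ is a single cell. Apply Lemma 5.3 with these cells in place of the dyadic intervals, and normalize the base functions. The $L^p$ space of the partition is isometric to $\ell^p$. This gives a divergent run over a dictionary in $\ell^p$.

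Any infinite-dimensional $L^p$ space has disjoint sets $E_k$ of finite positive measure. Their indicators span a copy of $\ell^p$, in which we place the example. Add to the dictionary every unit vector with zero integral over each $E_k$. These vectors are orthogonal to every $\psi'(r_n)$, so their gain is zero. The span is now dense, because subtracting from a function its averages over the $E_k$ leaves a multiple of such a vector. ∎

## C Proof of Theorem 3.2

Let $W(x)=\log^\nu(e+x)$. For $A\ge1$ we have $\log(e+Ax)\le(1+\log A)\log(e+x)$. Hence
$$W(x)\le(1+|\log(x/x')|)^2\,W(x')\qquad(x,x'>0).\tag{5}$$

We first show that
$$D(z,u)\asymp u^2\,W(|z|+|u|).\tag{6}$$
We have $D(z,u)=u^2\int_0^1(1-\theta)\psi''(z+\theta u)\,d\theta$. Let $u\ne0$ and $L(\theta)=1+\log\frac{|z|+|u|}{|z+\theta u|}$. By (5), the ratio $W(|z+\theta u|)/W(|z|+|u|)$ lies between $L^{-2}$ and $L^2$. If $|z|\ge2|u|$, then $L\le1+\log3$. Otherwise $L\le1+\log(3/|\theta+z/u|)$. In both cases $\int_0^1L^2\le C$. This gives the upper bound in (6), and Cauchy–Schwarz gives the lower bound.

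In particular $\psi(z)\asymp z^2W(|z|)$. So the functions of finite risk form a vector space, and all pairings below are finite.

**Lemma C.1.** *For $A\ge2$, $1/A\le|\lambda|\le A$ and all real $x,y,u$,*
$$D(y,\lambda u)\le C\lambda^2(\log A)^2D(x,u)+C|\lambda|A^{-2}\big(\psi(x)+\psi(y)\big).$$

*Proof.* Let $u\ne0$ and $Z=\max(|x|,|y|)$. If $Z\le A^2|u|$, then $|y|+|\lambda u|$ and $|x|+|u|$ agree within a factor $2A^3$. By (5) and (6), the first term suffices. Otherwise $|\lambda u|<Z$. Convexity of $D(y,\cdot)$, together with (5) and (6), then gives
$$D(y,\lambda u)\le\frac{|\lambda u|}Z\max_\pm D(y,\pm Z)\le C|\lambda|A^{-2}\psi(Z).\qquad∎$$

Now consider a run. Put $d_m=r_{m-1}-r_m$, $g_n=\psi'(r_n)$ and $\delta_m=R(r_{m-1})-R(r_m)\ge0$, so that $\sum\delta_m\le R(f)$. The step does not pass the line minimum, so $\langle g_m,d_m\rangle\ge0$. Hence $\int D(r_m,d_m)\le\delta_m$.

By convexity, $\delta_{n+1}$ is at least $s$ times the largest gain at $r_n$. By (1), for every multiple $h$ of a base function and every $\lambda>0$,
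$$\lambda|\langle g_n,h\rangle|\le\delta_{n+1}/s+\max_\pm\int D(r_n,\pm\lambda h).\tag{7}$$

First fix $h\in\mathcal H$ and $\lambda\le1/2$. Apply Lemma C.1 in (7) with $x=0$ and $A=1/\lambda$. This gives
$$\limsup_n|\langle g_n,h\rangle|\le C\lambda\log^2(1/\lambda)R(h)+C\lambda^2R(f).$$
Letting $\lambda\to0$ shows that $\langle g_n,F\rangle\to0$ for every $F\in\operatorname{span}\mathcal H$.

Next put $a_m=(\delta_m+m^{-2})^{1/2}$, a square-summable sequence. For large $n$ and $m\le n$, the number $\lambda=a_{n+1}/(a_m\log n)$ lies in $[n^{-2},n^2]$. Apply (7) with $h=d_m$, and Lemma C.1 with $x=r_m$ and $A=n^2$. With $C$ now depending also on $s$ and $R(f)$, we obtain
$$|\langle g_n,d_m\rangle|\le Ca_{n+1}a_m\log n+Cn^{-4}.$$
Let $Q_n=a_{n+1}\log n\sum_{m\le n}a_m$. By Cauchy–Schwarz and Hardy's inequality,
$$\sum_{n\ge2}\frac{Q_n}{n\log n}=\sum_{n\ge2}a_{n+1}\cdot\frac1n\sum_{m\le n}a_m<\infty .$$
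Since $\sum1/(n\log n)=\infty$, we have $\liminf Q_n=0$. For $F\in\operatorname{span}\mathcal H$, convexity gives
$$R(r_n)-R(f-F)\le\langle g_n,F\rangle-\sum_{m\le n}\langle g_n,d_m\rangle\le\langle g_n,F\rangle+CQ_n+Cn^{-3}.$$
The right side tends to zero along a subsequence, and $R(r_n)$ is non-increasing. The theorem follows. ∎

## D Proof of Theorem 3.3

Here $\psi$ is the Huber loss. We keep $\Omega_0,A_0,A_1$, the functions $\varphi_i$ and the convention on $N$ and $o(1)$. Constants may depend on $s$. The gates are replaced by *cells* $I_l$, $l\ge1$, of length $l^{-3/2}$ and with indicators $\chi_l$. Each step throws one cell far into the linear part of the loss and brings earlier cells back. This gives the step a large initial slope but a small total gain.

### D.1 The construction

For $t=i+\theta$ with $\theta\in[0,1]$, let $U(t)=\cos(\pi\theta/2)\varphi_i+\sin(\pi\theta/2)\varphi_{i+1}$. Put $U_n=U(\log n)$. Then $\|U_n\|_2=1$ and $\|U_n\|_\infty\le1$. The difference $U_n-U_{n-1}$ is at most $2/n$ in both norms. Also $\langle U_n,U_m\rangle=0$ if $|\log(m/n)|\ge2$.

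Let $q=1-s$, $K=100/s$ and $\phi(x)=\min\{1,(4x-1)_+\}$. With $0^0=1$, define
$$T_n=\sum_{l\le n}\phi(l/n)\chi_l,\qquad J_n=K\sum_{n/2\le l\le n}\sqrt l\,q^{n-l}\chi_l,\qquad u_n=\rho_nU_n+T_n+J_n .$$
Put $d_n=u_{n-1}-u_n$. In both parts of the theorem the scalars will satisfy
$$\rho_n=\tfrac12+o(1),\qquad\rho_n-\rho_{n-1}=O(n^{-3/2}).\tag{8}$$
Since $T_n=1$ on the support of $J_n$, the gradient is $g_n:=\psi'(u_n)=\rho_nU_n+T_n$.

The difference $T_m-T_{m-1}$ equals $1$ on $I_m$. Elsewhere it is $O(1/m)$ and supported on a set of measure $O(m^{-1/2})$. Hence
$$\|T_m-T_{m-1}\|_2^2\le\|T_m-T_{m-1}\|_1=O(m^{-3/2}).\tag{9}$$
Summing a geometric series gives $\|J_m-J_{m-1}\|_2^2=(1+o(1))K^2m^{-1/2}\big(1+\frac{s^2}{1-q^2}\big)$. So, for a constant $\kappa>0$,
$$\|d_m\|_2=(\kappa+o(1))\,m^{-1/4}.\tag{10}$$

The map $l\mapsto\phi(l/n)/l$ has Lipschitz constant $O(n^{-2})$. For $|\log(m/n)|\le4$, it follows that
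$$\langle T_n,J_m\rangle=K\!\!\sum_{m/2\le l\le\min(m,n)}\!\!\frac{\phi(l/n)\,q^{m-l}}l=O(n^{-2})+\begin{cases}K\phi(m/n)/(sm),&m\le n,\\ Kq^{m-n}/(sn),&m\ge n.\end{cases}$$
Let $E_{n,m}=(K/n)q^{m-n-1}$ for $m>n$, and $E_{n,m}=0$ otherwise. Taking differences and using (9), we get for $|\log(m/n)|\le3$ that
$$\langle T_n,d_m\rangle=E_{n,m}+O(n^{-3/2}).\tag{11}$$
This estimate does not involve the scalars $\rho_n$. Under (8), we also have $|\langle\rho_nU_n,d_m\rangle|\le(\frac12+o(1))/m$. Therefore
$$|\langle g_n,d_m\rangle-E_{n,m}|\le1/m\ \text{ if }|\log(m/n)|\le3,\qquad\langle g_n,d_m\rangle=0\ \text{ otherwise}.\tag{12}$$
The second statement holds because the $U$-components are orthogonal and the cells involved are distinct.

Measure the scores $|\langle g_n,d_m\rangle|/\|d_m\|_2$ in units of $Kn^{-3/4}/\kappa$. By (10), (12) and $e^{9/4}<10$,
$$\text{score}(d_{n+1})\ge1-\frac s{100}-o(1),\qquad\text{score}(d_m)\le1-s+\frac s{10}+o(1)\quad(m\ne n+1).\tag{13}$$
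So $d_{n+1}$ is the unique winner at $u_n$.

### D.2 Proof of part (a)

We set $\rho_N=1/2$ and choose $\rho_n$ inductively so that $\langle\psi'(z),d_n\rangle=0$, where $z=u_{n-1}-d_n/s$.

We have $z=1$ on the cells with $n/2\le l<n$, and $z\ge1$ on $I_n$. So $\psi'(z)=T_n$ on these cells. On the other cells, $d_n$ has $L^1$ norm $O(n^{-3/2})$, and $|\psi'|\le1$. By (11), the cells together contribute $O(n^{-3/2})$, independently of $\rho_n$.

Suppose that $\rho_{n-1}\in[1/3,2/3]$ and $|\rho_n-\rho_{n-1}|\le1/n$. Then $|z|<1$ on $A_0\cup A_1$. With $V=\rho_{n-1}U_{n-1}-\rho_nU_n$, this set contributes
$$\rho_{n-1}\langle U_{n-1},V\rangle-\|V\|_2^2/s=\rho_{n-1}(\rho_{n-1}-\rho_n)+O(n^{-2}).$$
The total has opposite signs at $\rho_n=\rho_{n-1}\pm1/n$, so it has a zero in between. At that zero, $\rho_n-\rho_{n-1}=O(n^{-3/2})$. These increments sum to $O(N^{-1/2})$, so the induction continues and (8) holds.

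Thus $1/s$ minimizes $R(u_{n-1}-\lambda d_n)$. The minimizer is unique because $V\ne0$ and the loss is quadratic on $(-1,1)$. With (13), this shows that $(u_n)$ is the unique run from $f=u_N$ over $\{d_m:m>N\}$. Its risk is $\rho_n^2/2+O(n^{-1/2})=1/8+o(1)$ for all $n\ge N$. Lemma 5.3 completes the proof. ∎

### D.3 Proof of part (b)

**The norm.** On $L^2$ let $\Phi(u)=R(u)+(\|u\|_2-1)_+^2$. This function is even and convex, and its gradient is $3$-Lipschitz. Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le1/8\}$. That ball lies between the $L^2$ balls of radii $1/2$ and $2$, so $\frac12\|u\|_2\le\|u\|\le2\|u\|_2$.

Let $\|x\|=1$ and $g=\nabla\Phi(x)$. By convexity, $\langle g,x\rangle\ge1/8$, and $x^*=g/\langle g,x\rangle$ is a norming functional of $x$. If $x^*(v)=0$, then
$$\Phi(x+v)\le\tfrac18+\tfrac32\|v\|_2^2\le\tfrac18(1+48\|v\|^2).$$
Convexity and $\Phi(0)=0$ then give $\|x+v\|\le1+48\|v\|^2$.

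For $\|y\|\le1/2$, write $x+y=(1+x^*(y))(x+v)$, where $x^*(v)=0$ and $\|v\|\le4\|y\|$. It follows that $\|x+y\|\le1+x^*(y)+C\|y\|^2$. Adding the same bound for $-y$, and using the triangle inequality when $\|y\|>1/2$, shows that the norm is smooth of power type 2.

**The run.** Take $s=1$ and define $\rho_n>0$ by
$$R(u_n)=\tfrac12\rho_n^2+R(T_n)+K/n=\tfrac18 .$$
Since $\psi$ is $1$-Lipschitz, (9) implies (8). Also $\|u_n\|_2=1/2+o(1)$. Hence $\|u_n\|=1$, and the norming functional of $u_n$ is a positive multiple of $g_n$.

By (8), (11) and $\langle U_n,U_{n-1}\rangle=1-O(n^{-2})$, we have $\langle g_n,d_n\rangle=O(n^{-3/2})$. Put
$$\theta_n=\frac{\langle g_n,u_{n-1}\rangle}{\langle g_n,u_n\rangle}=1+O(n^{-3/2}),\qquad\tilde d_n=u_{n-1}-\theta_nu_n,\qquad r_n=\Big(\prod_{N<k\le n}\theta_k\Big)u_n .$$
Since $\tilde d_m=d_m+O(m^{-3/2})u_m$, the estimates (10), (12) and (13) hold for $\tilde d_m$ as well. Normalizing by $\|\cdot\|$ changes each score by a factor of at most two. At $r_n$, in common units, $\tilde d_{n+1}$ therefore scores at least $0.49$ and every other $\tilde d_m$ scores at most $0.21$.

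The difference $r_{n-1}-r_n$ is a multiple of $\tilde d_n$, and $\langle g_n,\tilde d_n\rangle=0$. So $r_n$ has minimal norm on the line through $r_{n-1}$ in direction $\tilde d_n$. It is the only such point, because $\Phi$ is strictly convex in that direction near $u_n$.

Hence $(r_n)$ is the unique run of the dual greedy algorithm over the normalized vectors $\tilde d_m$. The proof of Lemma 5.3, with $g_n$ in place of $\psi'(r_n)$, extends them to a dictionary without changing the run. Finally, $\|r_n\|=\prod_{N<k\le n}\theta_k=1-o(1)$ for all $n\ge N$. ∎
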